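# Learning From Weak Crowds: A Product Law for Coupled Cross-Entropy Minimization and the Limits of Volume Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** End-to-end crowdsourcing trains a $K$-class predictor together with the confusion matrices of $M$ annotators. Ibrahim, Nguyen and Fu (2023) showed that *coupled cross-entropy minimization* (CCEM) identifies both when the annotators and the items are each sufficiently scattered. We determine how far these requirements can be relaxed. Suppose that every answer has $\chi^2$-information at most $\delta$ about the class, and that each of $N$ items has at most $\gamma$. First, we characterize up to absolute constants, over a wide range of sizes, when such a model can be identified by CCEM. Apart from two counting conditions, the answer depends only on $\delta\gamma\log(MK)\log N$, and for small $\delta,\gamma$ the sharp threshold is $1/4$. In particular, three annotators with vanishing information can suffice although neither factor is sufficiently scattered. Second, we show that the one-sided guarantees of log-determinant regularization require $\exp((1+o(1))/(2\delta))$ annotators, or $K\exp((1+o(1))/(2\gamma))$ items, and that these sizes are attained.

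## 1 Introduction

Crowdsourced labels are noisy, and the noise differs between annotators. A common remedy attaches one confusion layer per annotator to a classifier and fits everything by cross-entropy (Rodrigues & Pereira, 2018; Tanno et al., 2019). This CCEM criterion is useful only if its minimizers recover the true model.

Ibrahim et al. (2023) gave three such guarantees, none of which needs independent annotators. The first assumes a near-specialist and a near-anchor item for every class. The second assumes the *sufficiently scattered condition* (SSC) on both the annotators and the items. The third adds a log-determinant regularizer and assumes the SSC on one side only.

**Challenges.** These conditions are sufficient, and they constrain each side separately. They leave open how weak a crowd can be, how much numbers can compensate for skill, and whether clear items can compensate for poor annotators. Answering these questions requires an obstruction that applies to every model, together with examples that reach it.

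**Contributions.** We obtain two groups of results.

- **A Product Law for CCEM.** We prove three necessary conditions for identifiability. We then construct identifiable models that meet all three up to constants, and that meet the main one with the exact constant $1/4$.
- **The Exact Cost of One-Sided Guarantees.** A log-determinant guarantee that assumes only full rank of the other factor needs a size exponential in the inverse information. The SSC attains the optimal exponent, so no weaker scattering condition can lower it.

**Notation.** See Sec. A.

## 2 Background

Annotator $m$ has a column-stochastic confusion matrix $A_m\in\mathbb R^{K\times K}$, where $K\ge2$. The data distribution is supported on $N$ feature vectors. Their class posteriors $f_1,\dots,f_N$ are the columns of $F$. Annotator $m$ labels item $i$ according to $A_mf_i$. Let $W=[A_1^\top,\dots,A_M^\top]^\top$. A *model* is such a pair $(W,F)$ in which both factors have rank $K$.

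We work with unlimited samples and a predictor class that can take arbitrary values on the $N$ points. Up to a constant, the CCEM loss is then a positively weighted sum of Kullback–Leibler divergences. Its minimizers are the *exact solutions*: the pairs that obey the stochastic constraints and satisfy $\widehat W\widehat F=WF$. By the rank assumption, these are the pairs $(WQ,Q^{-1}F)$ with
$$\mathbf 1^\top Q=\mathbf 1^\top,\qquad WQ\ge0,\qquad Q^{-1}F\ge0. \tag{1}$$
The model is *identified* if only permutation matrices satisfy (1). This is a uniqueness question for nonnegative matrix factorization (NMF).

**Sufficient Conditions.** Three types of guarantee are relevant.

- *Separability* (Donoho & Stodden, 2003; Laurberg et al., 2008). One factor contains all coordinate vectors, and the other has a suitable zero pattern.
- *Two-sided SSC* (Huang et al., 2014). Nonnegative vectors satisfy the SSC if their cone contains $\mathcal C=\{x:\sqrt{K-1}\|x\|\le\mathbf 1^\top x\}$ and lies in $\operatorname{cone}(Q)$ for no orthogonal $Q$ other than a permutation.
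- *Volume criteria* (Fu et al., 2015; Vu Thanh & Gillis, 2026). These need the SSC on one factor. Barbarino et al. (2025) prove robustness under an expanded SSC.

On crowd size, Ibrahim et al. (2019, Theorem 4) show that uniformly random rows approximately satisfy the SSC once $M$ is exponential in $K$.

**Necessary Conditions.** Uniqueness forbids nested supports (Laurberg et al., 2008). The closest work to our lower bounds is Krone & Kubjas (2021). They show that an *infinitesimally rigid* NMF has at least $K^2-K+1$ zeros, and that a unique NMF need not be infinitesimally rigid. We know of no earlier bound that relates uniqueness to the sizes and information content of both factors.

**Other Related Works.** Wang & Yuan (2026) decide uniqueness of a given rational factorization. Gillis & Rajkó (2023) identify components sequentially, and our construction also proceeds in stages. If annotators are conditionally independent and label common items, three nonsingular ones suffice (Zhang et al., 2014). That result uses joint label statistics, which CCEM ignores.

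## 3 Limits of Identifiability Under CCEM

**Definition 1 (Weak Model).** For a nonzero $v\in\mathbb R^K_+$, let
$$\chi(v)=K\|v\|^2/(\mathbf 1^\top v)^2-1,$$
and let $\chi(0)=0$. For $\delta,\gamma>0$, a model is *$(\delta,\gamma)$-weak* if $\chi\le\delta$ on the rows of $W$ and $\chi\le\gamma$ on the columns of $F$. The tuple $(K,M,N,\delta,\gamma)$ is *feasible* if some $(\delta,\gamma)$-weak model of this size is identified.

The number $\chi(v)$ is the $\chi^2$-divergence of the normalized vector from uniform. A normalized row of $W$ is the class posterior given one answer, under a uniform prior.

This scale covers both kinds of hypothesis in Ibrahim et al. (2023). Exact specialists and anchors have $\chi=K-1$, while $\mathcal C$ consists of the nonnegative vectors with $\chi\le1/(K-1)$.

Put $L_W=\min\{K,\log(MK)\}$ and $L_F=\min\{K,\log N\}$, and define
$$\Gamma_1=K\min\{\delta,\gamma\},\qquad \Gamma_2=\min\{\delta,1\}M+\min\{\gamma,1\}\frac NK,\qquad \Gamma_3=\delta\gamma L_WL_F .$$

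**Theorem 1.**

*(a) Every feasible tuple has $\Gamma_1\ge1$, $\Gamma_2\ge2/9$ and $\Gamma_3\ge1/100$.*

*(b) Along any sequence of feasible tuples with $K\to\infty$ and $\log(MN)=K^{o(1)}$, we have $\liminf\Gamma_3\ge1/4$.*

*(c) Suppose that $\kappa=1-(100\Gamma_3)^{1/4}>0$. Then every $(\delta,\gamma)$-weak model has an exact solution such that, for all $m$, $i$ and all permutation matrices $\Pi$,*
$$\|\widehat A_m-A_m\Pi\|_{\rm F}\ge\kappa\,\|A_m-A_m\mathbf 1\mathbf 1^\top/K\|_{\rm F},\qquad \|\widehat f_i-\Pi^\top f_i\|\ge\kappa\,\|f_i-\mathbf 1/K\|.$$

The proof is in Sec. B. We note three consequences.

First, when $\Gamma_3$ is small, some global minimizer of CCEM is essentially no more accurate than an estimate that carries no class information. Second, if each sampled item receives one label, all exact solutions induce the same data distribution. The ambiguity then belongs to the data and not only to the loss. Third, the proof shows that every unique rank-$K$ NMF has at least $\lfloor K^2/4\rfloor$ zeros, with no rigidity assumption.

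The next result shows that these are the only obstructions.

**Theorem 2.** *There is an absolute constant $C$ such that the following statements hold for $M\ge3$ and $N\ge3K$.*

*(a) Suppose that $L_F\le(MK)^{0.9}$ and $L_W\le N^{0.9}$. If $\Gamma_1,\Gamma_2,\Gamma_3\ge C$, then the tuple is feasible.*

*(b) Consider a sequence with $K\to\infty$, $\log(MN)=K^{o(1)}$, $\delta,\gamma\to0$ and $\Gamma_2\ge C$. If $\liminf\Gamma_3>1/4$, then the tuples are eventually feasible.*

The proof is in Sec. C. It first forces a coarse partition of the classes to be recovered, and then uses that partition to identify each class.

The size restriction in (a) is mild. It holds whenever $\log(MK),\log N\le K^{0.9}$. It also holds for all $M\ge K^{1/9}$ and $N\ge K^{10/9}$.

## 4 Limits of Identifiability via Regularization

Theorem 3 of Ibrahim et al. (2023) selects the exact solution with the largest $\det(W^\top W)$, or the one with the largest $\det(FF^\top)$.

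Call $W$ *safe* if, for every rank-$K$ factor $F$, the truth maximizes the first determinant among the exact solutions. Call $F$ *safe* if, for every rank-$K$ factor $W$, the truth maximizes the second. Any hypothesis that replaces the SSC in their theorem must imply safety.

Let $M_*(K,\tau)$ be the least $M$ for which a safe $W$ with $\chi\le\tau$ on its rows exists. Define $N_*(K,\tau)$ likewise for the columns of $F$.

**Theorem 3.**

*(a) For all $K\ge2$ and $\tau\le1/6$, we have $M_*\ge\tau^2e^{1/(2\tau)-2}$.*

*(b) If $\tau\to0$ and $K\tau\to\infty$, then*
$$M_*=\exp\Big(\frac{1+o(1)}{2\tau}\Big),\qquad N_*=K\exp\Big(\frac{1+o(1)}{2\tau}\Big).$$

*Both parts remain true if "safe" is replaced by "satisfies the SSC".*

The proof is in Sec. D.

**Remark 1.** To leading order, the two-sided SSC requires both
$$2\delta\log M\ge1\qquad\text{and}\qquad2\gamma\log(N/K)\ge1 .$$
Given the counting conditions, the best-case requirement of plain CCEM is only
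$$\big(2\delta\log(MK)\big)\big(2\gamma\log N\big)\ge1 .$$
A surplus on one side offsets a deficit on the other, and each side gains a factor $K$ inside the logarithm.

## 5 Examples

In these examples $K$ is large.

**Both Sides Weak.** Let $M=3$, $N=\lceil K\log^2K\rceil$ and $\delta=\gamma=c/\log K$. The tuple is feasible for $c>1/2$ and infeasible for $c<1/2$. At $c=1$, the SSC would need $K^{1/2+o(1)}$ annotators on one side and $K^{3/2+o(1)}$ items on the other. Hence neither factor of the identified model satisfies the SSC.

**Very Weak Annotators.** Let $\delta=K^{-1/2}$ and $\gamma=K^{1/2}$, so that no item is close to an anchor. Three annotators and $O(K)$ items can suffice. The SSC on $W$ would need $\exp((1/2+o(1))\sqrt K)$ annotators.

**An Impossible Regime.** If $\delta\gamma=o(1/\log^2K)$, no model with polynomially many annotators and items is identified.

## 6 Conclusion

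Whether CCEM can identify a weak crowd is governed by a product of the information on the two sides. A one-sided volume guarantee instead costs an exponential in the inverse information of that side.

Our results concern the population criterion and are mainly informative for large $K$. The constructions are extremal, and we make no claim about their conditioning or sample complexity. We leave open the exact constant when $\delta$ or $\gamma$ does not vanish, and the sizes excluded from Theorem 2(a).

---

# Supplementary Material

## A Notation

Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. We write $n=MK$, $d=K-1$, $J=\mathbf 1\mathbf 1^\top/K$ and $\bar v=v-Jv$. For $S\subseteq[K]$, the indicator vector is $\mathbf 1_S$, the restriction of $v$ is $v_S$, and $v(S)=\langle\mathbf 1_S,v\rangle$. The probability simplex is $\Delta$, and $\Phi$ is the standard normal distribution function.

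Definition 1 gives
$$\|\bar v\|=\sqrt{\chi(v)/K}\;\mathbf 1^\top v. \tag{2}$$
If $v\ne0$ is supported on $G$, then $1+\chi(v)=(K/|G|)/\cos^2\angle(v,\mathbf 1_G)$. Hence, for such $v$ and $\theta<1$,
$$\|v-\mathbf 1_G\|^2\le\theta|G|\quad\Longrightarrow\quad1+\chi(v)\le\frac{K}{|G|(1-\theta)}. \tag{3}$$

## B Proof of Theorem 1

### B.1 Bounding $\Gamma_1$ and $\Gamma_2$

By Cauchy–Schwarz, a nonzero $v\ge0$ has at most $K\chi(v)/(1+\chi(v))$ zero entries.

Let $Q=J+s(I-J)$, so that $Q^{-1}=J+s^{-1}(I-J)$. If $K\delta<1$, every nonzero row of $W$ is positive. For $s$ slightly above $1$ we then have $WQ\ge0$ and $Q^{-1}\ge0$, so (1) holds. If $K\gamma<1$, take $s$ slightly below $1$. Thus feasibility implies $\Gamma_1\ge1$.

Next, fix a subspace $H\subseteq\mathbf 1^\perp$ of dimension $\lfloor K/2\rfloor$. The matrices $X$ with $\operatorname{range}X\subseteq H\subseteq\ker X$ form a space of dimension $\lfloor K^2/4\rfloor$. They satisfy $X^2=0$ and $\mathbf 1^\top X=0$.

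The nonzero rows of $W$ and the columns of $F$ contain at most $K^2\Gamma_2$ zeros. Suppose there are fewer than $\lfloor K^2/4\rfloor$. Then some $X\ne0$ in this space makes $WX$ vanish wherever $W$ does, and $XF$ vanish wherever $F$ does. Since $(I+tX)^{-1}=I-tX$, the matrix $I+tX$ satisfies (1) for all small $t$. Therefore feasibility implies $\Gamma_2\ge\lfloor K^2/4\rfloor/K^2\ge2/9$.

### B.2 Bounding $\Gamma_3$

Call $U$ a *rotation* if it is a linear isometry of $\mathbf 1^\perp$, extended by $U\mathbf 1=0$. Suppose that, for all $k$, all rows $w$ of $W$ and all columns $f$ of $F$,
$$|\langle\bar w,Ue_k\rangle|\le t_W\|\bar w\|/\sqrt K,\qquad|\langle\bar f,Ue_k\rangle|\le t_F\|\bar f\|/\sqrt K. \tag{4}$$
The matrix $Q_s=J+sU$ has inverse $J+s^{-1}U^\top$. By (2),
$$w^\top Q_se_k\ge\frac{\mathbf 1^\top w}{K}\big(1-s\,t_W\sqrt\delta\big),\qquad e_k^\top Q_s^{-1}f\ge\frac1K\big(1-t_F\sqrt\gamma/s\big).$$
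So (1) holds for every $s\in[t_F\sqrt\gamma,\ 1/(t_W\sqrt\delta)]$. An identified model must therefore satisfy
$$\delta\gamma\,t_W^2t_F^2\ge1. \tag{5}$$

If $U$ is a uniformly random rotation, then $Ue_k$ is uniform on the sphere of radius $\sqrt{d/K}$ in $\mathbf 1^\perp$. The standard spherical tail bound gives, for every $x\in\mathbb R^K$,
$$\Pr\big(|\langle x,Ue_k\rangle|>t\|x\|/\sqrt K\big)\le2e^{-t^2/2}. \tag{6}$$
This probability is zero when $t^2\ge K$. A union bound, with total failure probability at most $2/3$, yields (4) with
$$t_W^2=\min\{K,2\log(6nK)\}\le10L_W,\qquad t_F^2=\min\{K,2\log(6NK)\}\le10L_F.$$
Here we used $n,N\ge K\ge2$. Now (5) completes part (a).

For part (c), the endpoints of the interval for $s$ have ratio at least $(100\Gamma_3)^{-1/2}$. One endpoint thus has $\max\{s,1/s\}\ge(100\Gamma_3)^{-1/4}$, so both $|s-1|$ and $|1/s-1|$ are at least $\kappa$. The solution given by $Q_s$ multiplies each $\|A_m(I-J)\|_{\rm F}$ by $s$ and each $\|\bar f_i\|$ by $1/s$. Permutations preserve these norms, and $I-J$ is a contraction. The triangle inequality gives (c).

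### B.3 The Sharp Constant

We remove the extra factor $K$ from the logarithms by rotating twice. Let $\lambda=\log(10K(n+N))$ and $m=\lceil\lambda^2\rceil=K^{o(1)}$. Partition $[K]$ into groups $B$ with $m\le|B|\le2m$.

Let $x$ range over the nonzero vectors $\bar w$ and $\bar f$, scaled to unit length. For a random rotation $U_0$, the vector $y=U_0^\top x$ is uniform on the unit sphere of $\mathbf 1^\perp$. The functions $\|y_B\|$ and $|y(B)|/\sqrt{|B|}$ are 1-Lipschitz, with means at most $\sqrt{|B|/K}$ and $1/\sqrt d$.

By Lévy's concentration inequality, each exceeds its mean by at most $O(\sqrt{\lambda/K})$, except with probability $e^{-\lambda}$. By a union bound, we can fix $U_0$ so that, uniformly in $x$ and $B$,
$$\|y_B\|\le(1+o(1))\sqrt{|B|/K},\qquad|y(B)|/|B|=o(K^{-1/2}).$$

Now apply (6) in $\mathbb R^B$, separately for each group. We obtain a rotation $U_B$ of $\mathbb R^B$ such that
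$$|\langle y_B,U_Be_k\rangle|\le t\|y_B\|/\sqrt{|B|}\qquad\text{for all }x\text{ and all }k\in B,$$
where $t^2=2\log(12nm)$ for rows of $W$ and $t^2=2\log(12Nm)$ for columns of $F$.

Let $O$ be block diagonal with blocks $\mathbf 1\mathbf 1^\top/|B|+U_B$. It is orthogonal and fixes $\mathbf 1$, so $U=U_0O$ is a rotation. For $k\in B$,
$$\langle x,Ue_k\rangle=y(B)/|B|+\langle y_B,U_Be_k\rangle .$$
Hence (4) holds with $t_W^2=(2+o(1))\log n$ and $t_F^2=(2+o(1))\log N$. Part (b) follows from (5). ∎

## C Proof of Theorem 2

### C.1 Rigid Pairs

Let $\mathcal U,\mathcal V\subset\mathbb R_+^K$ be finite spanning sets. For an invertible $Q$, let $q_j$ be its columns and $r_j^\top$ the rows of $Q^{-1}$. Since $QQ^{-1}=I$,
$$\sum_j\langle x,q_j\rangle\langle y,r_j\rangle=\langle x,y\rangle\qquad\text{for all }x,y. \tag{7}$$

Call $Q$ *compatible* if $\langle u,q_j\rangle\ge0$ and $\langle v,r_j\rangle\ge0$ for all $u\in\mathcal U$, $v\in\mathcal V$ and $j$. Call the pair *rigid* if every compatible $Q$ is a permutation matrix times a positive diagonal matrix. Rigidity is symmetric in $\mathcal U$ and $\mathcal V$, through $Q\mapsto Q^{-\top}$.

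**From Pairs to Models.** Any $K-1$ nonnegative vectors $u_i$ with $\chi\le\delta$ give a confusion matrix with rows $\epsilon u_i$ and $\mathbf 1-\epsilon\sum_iu_i$. For small $\epsilon>0$, the last row is positive and also has $\chi\le\delta$. Normalizing the vectors of $\mathcal V$ gives columns of $F$. Unused positions are filled using $\mathbf 1$.

For $K\ge10$ we have $0.9n\le M(K-1)$. It therefore suffices to find a rigid pair with
$$|\mathcal U|\le0.9n,\quad\chi\le\delta\text{ on }\mathcal U,\qquad|\mathcal V|\le0.9N,\quad\chi\le\gamma\text{ on }\mathcal V. \tag{8}$$
Both (8) and the hypotheses of Theorem 2 are symmetric in $(n,\delta)$ and $(N,\gamma)$. We may thus exchange the two sides.

Throughout this section, $t>0$ is a perturbation that is chosen last and is sufficiently small. For a list $\mathcal S=(S_1,\dots,S_m)$ of disjoint nonempty subsets of $[K]$, put $w=\mathbf 1+t\sum_ii\,\mathbf 1_{S_i}$ and
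$$\mathcal T(\mathcal S)=\{\mathbf 1-\mathbf 1_{S_i},\ \ w-(1+ti)\mathbf 1_{S_i}\ :\ i\in[m]\}.$$
Let $\mathcal T_0$ denote this set for the list of all $K$ singletons.

**Lemma 1.** *Let $\mathcal T(\mathcal S)\subseteq\mathcal U$. Let $Q$ be compatible, with $\mathbf 1^\top q_j>0$ and $r_j(S_i)\ge0$ for all $i,j$. If $r_j(S_i)>0$, then $\langle u,q_j\rangle=0$ for every $u\in\mathcal U$ that vanishes on $S_i$. For each $j$, at most one $i$ has $r_j(S_i)>0$.*

*Proof.* Take $x=u$ and $y=\mathbf 1_{S_i}$ in (7). The terms are nonnegative and sum to zero, which gives the first claim. Applying it to the two vectors of $\mathcal T(\mathcal S)$ with index $i$ gives $q_j(S_i)=\mathbf 1^\top q_j$ and $(1+ti)\,q_j(S_i)=\langle w,q_j\rangle$. These equations determine $i$. ∎

The following lemma is proved in Sec. E.

**Lemma 2.** *For each $\eta\in(0,1]$ there is $C_\eta\ge10$ with the following property. If $0<\tau\le1/C_\eta$, $a\ge1$ and $m\ge C_\eta a$, then there is a set $\mathcal X(\tau,a)\subset\mathbb R^m_+$ of at most $C_\eta me^{(1+\eta)a}$ points, each with $\|x-\mathbf 1\|^2\le\tau m$, whose convex hull contains*
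$$\mathcal B=\{v\in\mathbb R_+^m:\|v-\mathbf 1\|^2\le2\tau a\}.$$

### C.2 The Construction

Fix $\eta\le1/10$, numbers $\tau_U,\tau_V\le1/C_\eta$ and $a,b\ge1$, and an integer $g\le K$. Set
$$m=\lceil\max\{C_\eta a,\ C_\eta b,\ 1/\tau_U,\ 1/\tau_V\}\rceil,$$
and assume that
$$m\le\eta g,\qquad4\tau_U\tau_Vab>1,\qquad2\tau_Vb>1. \tag{9}$$

Split $G=[g]$ into blocks $\mathcal S=(S_1,\dots,S_m)$ whose sizes differ by at most one. Let $E=[\mathbf 1_{S_1},\dots,\mathbf 1_{S_m}]\in\mathbb R^{K\times m}$, and define
$$\mathcal U_0=\{\mathbf 1+E(x-\mathbf 1):x\in\mathcal X(\tau_U,a)\}\cup\mathcal T(\mathcal S),\qquad\mathcal V_0=\{Ey:y\in\mathcal X(\tau_V,b)\}.$$
Merge the blocks into a coarser partition $T_1,\dots,T_\ell$ of $G$, with $\ell\ge2$. Put $h_l=\mathbf 1_{G\setminus T_l}$ and
$$\mathcal H=\{h_l,\ \ h_l+te_k\ :\ l\in[\ell],\ k\in[K]\}.$$

**Proposition 1.** *The pair* (I) $(\mathcal U_0\cup\mathcal T_0,\ \mathcal V_0\cup\mathcal H)$ *is rigid. If $g=K$, so is the pair* (II) $(\mathcal U_0\cup\mathcal H,\ \mathcal V_0\cup\mathcal T_0)$.

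*Proof.* Let $Q$ be compatible. The vectors $\mathbf 1-e_k$ span $\mathbb R^K$ and sum to a positive multiple of $\mathbf 1$. The set $\mathcal H$ also spans, and it sums to a positive multiple of $\mathbf 1$ when $g=K$. Hence $\mathbf 1^\top q_j>0$ in both cases, and $\mathbf 1^\top r_j>0$ in case (II). Rescale the columns of $Q$ so that $\mathbf 1^\top q_j=1$.

*Recovering the blocks.* Let $\alpha_j=E^\top q_j$ and $\beta_j=E^\top r_j$. Put $\rho=\min\{1,\sqrt{2\tau_Ua}\}$ and $R=\sqrt{2\tau_Vb}$. By (9), $\rho R>1$.

If $\|z\|\le\rho$, then $\mathbf 1-z\in\operatorname{conv}\mathcal X(\tau_U,a)$, so $1-\langle z,\alpha_j\rangle\ge0$. Thus $\|\alpha_j\|\le1/\rho<R$. The vectors $\mathbf 1-\mathbf 1_{S_i}$ give $\alpha_j\le\mathbf 1$. On the other side, $\mathcal V_0$ gives
$$\langle\beta_j,\mathbf 1-z\rangle\ge0\qquad\text{whenever }z\le\mathbf 1\text{ and }\|z\|\le R. \tag{10}$$
In particular, (10) applies to $z=\alpha_j$. By (7),
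$$\sum_j\langle\beta_j,\mathbf 1-\alpha_j\rangle=\sum_i\sum_j\langle\mathbf 1-\mathbf 1_{S_i},q_j\rangle\langle\mathbf 1_{S_i},r_j\rangle=0 .$$
So $\langle\beta_j,\mathbf 1-\alpha_j\rangle=0$ for every $j$. Taking $z=\alpha_j-\epsilon e_i$ in (10), with small $\epsilon>0$, now gives $\beta_j\ge0$. By Lemma 1, each $\beta_j$ has at most one nonzero entry.

*Recovering the classes in case (I).* For each $j$, choose $T_l$ to contain the block on which $\beta_j$ is supported, or choose any $l$ if $\beta_j=0$. Then $\langle h_l,r_j\rangle=0$, so the vectors $h_l+te_k$ force $r_j\ge0$. Lemma 1, applied to the singletons, shows that $r_j$ has exactly one positive entry. Hence the pair is rigid.

*Recovering the classes in case (II).* Here $\mathbf 1^\top\beta_j=\mathbf 1^\top r_j>0$, so $r_j(S_i)>0$ for some $i$. Choose $T_l\supseteq S_i$. Lemma 1 gives $\langle h_l,q_j\rangle=0$, so the vectors $h_l+te_k$ force $q_j\ge0$. Now apply Lemma 1 to the singletons with the two sides exchanged. Each $q_j$ has exactly one positive entry, so the pair is rigid. ∎

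**Size and Weakness.** By Lemma 2,
$$|\mathcal U_0|\le2C_\eta me^{(1+\eta)a},\qquad|\mathcal V_0|\le C_\eta me^{(1+\eta)b}. \tag{11}$$
Also $|\mathcal T_0|\le2K$ and $|\mathcal H|\le\ell(K+1)$.

Every block has size at most $(1+\eta)g/m$, and $m\ge1/\tau_U$. So for small $t$, every $u\in\mathcal U_0\cup\mathcal T_0$ has $\|u-\mathbf 1\|^2\le(1+2\eta)\tau_Ug$. Every $v\in\mathcal V_0$ is supported on $G$ and has $\|v-\mathbf 1_G\|^2\le(1+2\eta)\tau_Vg$. By (3),
$$1+\chi(u)\le\frac1{1-(1+2\eta)\tau_Ug/K},\qquad1+\chi(v)\le\frac{K/g}{1-(1+2\eta)\tau_V}. \tag{12}$$

When $g=K$, we may put $\mathcal H$ on either side. Let $\tau\in\{\tau_U,\tau_V\}$ be the parameter of that side. Merge at most $\lfloor\tau m\rfloor$ blocks into each $T_l$, using $\ell=\lceil m/\lfloor\tau m\rfloor\rceil\le3/\tau$ sets. Then $|T_l|\le(1+\eta)\tau K$. The bounds (12) therefore hold on the whole of each side, and
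$$|\mathcal H|\le4K/\tau. \tag{13}$$

### C.3 Putting Together

In each case below, $|\mathcal U_0|\le n/10$ and $|\mathcal V_0|\le N/10$. Since $n,N\ge3K$, the side that receives $\mathcal T_0$ then meets the size bound in (8).

**Proof of Theorem 2(b).** Take $g=K$ and
$$\tau_U=(1-3\eta)\delta,\quad\tau_V=(1-3\eta)\gamma,\quad a=(1-2\eta)\log n,\quad b=(1-2\eta)\log N.$$
For a small fixed $\eta$, eventually $4\tau_U\tau_Vab>1$. Exchange the sides if necessary so that $\tau_Vb\ge\tau_Ua$. Then $2\tau_Vb>1$.

Eventually $1/\delta,1/\gamma\le4\log n\log N$, so $m=K^{o(1)}$ and (9) holds. By (11), $|\mathcal U_0|\le n^{1-\eta+o(1)}$ and $|\mathcal V_0|\le N^{1-\eta+o(1)}$. By (12), the two sides have $\chi\le\delta$ and $\chi\le\gamma$ once $\delta,\gamma\le\eta$.

Put $\mathcal H$ on a side that contributes at least $C/2$ to $\Gamma_2$. By (13), $|\mathcal H|\le16n/C$ or $|\mathcal H|\le16N/C$, according to the side. Thus (8) holds for large $C$.

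**Proof of Theorem 2(a).** Let $\eta=1/10$, $C_0=C_\eta$ and $C_1=10^5C_0^4$, and take $C$ sufficiently large relative to $C_1$.

If $K\le\sqrt C$, then $\delta,\gamma\ge K$. Take $A_m=I$ and let $F$ contain $I$. Then (1) forces $Q,Q^{-1}\ge0$, so $Q$ is a permutation matrix.

We may therefore assume that $K$, and hence $L_W,L_F\ge\log K$, is large relative to $C_1$. Put
$$a=\frac{L_W}{100C_0},\quad b=\frac{L_F}{100C_0},\quad\Lambda=L_WL_F,\quad\delta_0=\min\{\delta,1\},\quad\gamma_0=\min\{\gamma,1\}.$$
In both cases below, $m\le\Lambda$. The size restriction gives $\Lambda\le n^{0.9}\log n$ and $\Lambda\le N^{0.9}\log N$. So (11) yields $|\mathcal U_0|\le n/10$ and $|\mathcal V_0|\le N/10$.

*Case 1: $\delta_0\gamma_0\Lambda\ge C_1$.* Take $g=K$, $\tau_U=\delta_0/C_0$ and $\tau_V=\gamma_0/C_0$. Then $4\tau_U\tau_Vab\ge40$, and we orient the sides as in part (b).

Both $1/\tau_U$ and $1/\tau_V$ are at most $C_0\Lambda/C_1$. Since $\Gamma_1\ge C$, they are also at most $C_0\max\{1,K/C\}$. Hence $m\le\min\{\Lambda,K/10\}$, and (9) holds.

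The weakness bounds follow from (12). Put $\mathcal H$ on a side that contributes at least $C/2$ to $\Gamma_2$. By (13), its size is at most $8C_0n/C$ or $8C_0N/C$, according to the side. Thus (8) holds.

*Case 2: $\delta_0\gamma_0\Lambda<C_1$.* Exchange the sides so that $\delta\le\gamma$. Since $\Lambda\ge C_1$ and $\delta\gamma\Lambda\ge C$, we must have $\delta<1<\gamma$. In particular, $\delta\Lambda<C_1$. Take
$$g=\lceil K\delta\Lambda/C_1\rceil\le K,\qquad\tau_U=C_1/(10\Lambda),\qquad\tau_V=1/C_0 .$$
From $\Gamma_1\ge C$ we get $g\ge10\Lambda$, and from $\Gamma_3\ge C$ we get $K/g\le\gamma/10$. Moreover, $\tau_U\le1/C_0$, $m\le\Lambda$, $4\tau_U\tau_Vab=4C_0$ and $2\tau_Vb>1$. So (9) holds.

Use pair (I) with $\ell=2$ and $|T_1|,|T_2|\ge g/3$. Since $\tau_Ug/K\le\delta/5$, (12) gives $\chi\le\delta$ on $\mathcal U$. For small $t$, every vector in $\mathcal V$ has $1+\chi\le4K/g\le\gamma$. Finally, $|\mathcal V|\le N/10+2K+2\le0.9N$. Thus (8) holds. ∎

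## D Proof of Theorem 3

The SSC implies safety, by the following known argument (cf. Fu et al., 2015). The cone $\mathcal C$ is generated by the unit ball around $\mathbf 1$. So every vector $q$ that has nonnegative inner products with an SSC family satisfies $\|q\|\le\mathbf 1^\top q$.

For $Q$ as in (1), Hadamard's inequality then gives $|\det Q|\le1$ if $W$ satisfies the SSC. If $F$ does, it gives $|\det Q^{-1}|\le\prod_j\mathbf 1^\top r_j\le1$, because $\sum_j\mathbf 1^\top r_j=K$.

It therefore suffices to prove upper bounds for the SSC and lower bounds for safety.

**Upper Bounds.** Fix $\eta\in(0,1]$. Apply Lemma 2 with $m=K$, $\tau'=\tau/(1+\tau)$ and $a=(1+\eta)/(2\tau')$. Its hypotheses eventually hold. We obtain at most $C_\eta K\exp((1+\eta)^2/(2\tau'))$ vectors, each with $\chi\le\tau$ by (3). Their cone contains $\mathbf 1-z$ whenever $z\le\mathbf 1$ and $\|z\|^2\le1+\eta$. In particular, it contains $\mathcal C$.

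Suppose this cone lies in $\operatorname{cone}(Q)$ with $Q$ orthogonal. Then $\langle q_j,\mathbf 1-z\rangle\ge0$ for all such $z$. Taking $z=q_j$ gives $\mathbf 1^\top q_j\ge1$. Equality holds because $\sum_j(\mathbf 1^\top q_j)^2=K$. Taking $z=q_j-\epsilon e_k$ then gives $q_j\ge0$, so $Q$ is a permutation matrix.

The vectors thus satisfy the SSC. Turn them into annotators or items as in Sec. C.1, and let $\eta\to0$.

The lower bounds use the following lemma, proved in Sec. F.

**Lemma 3.** *Let $s\ge1$ and $\theta=s^2\tau\le1/6$. Let $\mathcal U\subset\mathbb R^K_+$ be a spanning set of at most $K\theta^2e^{1/(2\theta)-2}$ vectors with $\chi\le\tau$. Then the symmetric polytope*
$$\mathcal P=\{x\in\mathbf 1^\perp:|\langle u,x\rangle|\le\mathbf 1^\top u/K\text{ for all }u\in\mathcal U\}$$
*contains points $x_1,\dots,x_K$ with $|\det[\mathbf 1/K+x_1,\dots,\mathbf 1/K+x_K]|>s^d$.*

**Lower Bound for $M_*$.** Suppose $M<\tau^2e^{1/(2\tau)-2}$. Apply Lemma 3 to the rows of $W$ with $s=1$. Let the $x_j$ be the vertices of a largest simplex in $\mathcal P$. The matrix $Q$ with columns $\mathbf 1/K+x_j$ satisfies $WQ\ge0$, $\mathbf 1^\top Q=\mathbf 1^\top$ and $|\det Q|>1$.

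Let $\lambda_j$ be the barycentric coordinates of this simplex. Replacing $x_j$ by $-x_j$ cannot increase its volume, so $|\lambda_j(-x_j)|\le1$. Hence $\lambda_j(0)=(1+\lambda_j(-x_j))/2\ge0$.

Thus $Q\Delta$ contains the center of $\Delta$, and $Q\Delta\cap\Delta$ has nonempty interior relative to $\Delta$. Choose a rank-$K$ factor $F$ with columns in this intersection. Then $Q$ satisfies (1) and strictly increases $\det(W^\top W)$. So $W$ is not safe.

**Lower Bound for $N_*$.** Fix $\epsilon\in(0,1)$ and suppose $N\le Ke^{(1-\epsilon)/(2\tau)}$. Let $L=\sqrt{2d\log(2N)}$ and $s=1+L/K$. Since $K\tau\to\infty$, we have $s\to1$. So Lemma 3 eventually applies to the columns of $F$.

Expand its determinant multilinearly. Only the $K$ terms with exactly one column $\mathbf 1/K$ survive. After relabeling, therefore,
$$|\det[x_1,\dots,x_d,\mathbf 1]|>s^d .$$

We have $|K\langle f_i,x_j\rangle|\le1$. For independent random signs, the subgaussian maximal inequality gives
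$$\mathbb E\max_i\Big|\sum_{j\le d}\pm K\langle f_i,x_j\rangle\Big|\le L.$$
After changing signs, we may thus assume that $x_0=-\sum_{j\le d}x_j$ lies in $L\mathcal P$. Let $R$ have the rows
$$\frac K{d+L}\Big(\frac{\mathbf 1}K+x_j\Big)\quad(1\le j\le d),\qquad\frac K{d+L}\Big(\frac{L\mathbf 1}K+x_0\Big).$$
These rows sum to $\mathbf 1$, and $RF\ge0$. Replacing the last row by the sum of all rows shows that
$$|\det R|>\Big(\frac{Ks}{d+L}\Big)^d>1 .$$
Take every $A_m=(1-t)J+tI$, with $t>0$ small. Then $A_mR^{-1}=(1-t)J+tR^{-1}\ge0$. So $Q=R^{-1}$ satisfies (1) and strictly increases $\det(FF^\top)$. Hence $F$ is not safe. ∎

## E Proof of Lemma 2

We bound the probabilities of halfspaces and then take a net. This approach to random polytopes appears in Dyer et al. (1992) and, with nets, in Naszódi (2019).

We use the following theorem (Blumer et al., 1989). For every probability measure on $\mathbb R^m$ and every $p\le1/2$, some $O((m/p)\log(1/p))$ points of its support meet every closed halfspace of measure at least $p$.

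**The Distribution.** Let $\epsilon=\eta/20$ and $\sigma=\sqrt\tau/(1+2\epsilon)$. By taking $C_\eta$ large, we may assume $\sigma$ is small in terms of $\eta$.

Let $\zeta\sim\mathcal N(0,I_m)$ and $\varphi(x)=\mathbb E(x+\sigma\zeta_1)_+$. Then $\varphi'(x)=\Phi(x/\sigma)$. For small $\sigma$:

- $\varphi(1/4)<1/2$;
- $\varphi'\ge1/(1+\epsilon)$ on $[1/4,\infty)$;
- $\mu=\varphi^{-1}(1)$ lies in $[1-\epsilon\sigma,1]$.

The last property follows from $\mu\ge1/4$ and $1-\mu=\sigma\,\mathbb E(\zeta_1-\mu/\sigma)_+$.

Put $\xi_i=(\mu+\sigma\zeta_i)_+$. Then $\|\xi-\mathbf 1\|\le\sigma(\|\zeta\|+\epsilon\sqrt m)$. Gaussian concentration gives
$$\Pr(\|\xi-\mathbf 1\|^2>\tau m)\le e^{-\epsilon^2m/2}. \tag{14}$$
Fix $v\in\mathcal B$ and $q\in\mathbb R^m$. We bound $\Pr(\langle q,\xi-v\rangle\le0)$ from below.

**Coordinates With $v_i<1/2$.** Here $\Pr(\xi_i\ge v_i)\ge1/2$ and $\Pr(\xi_i\le v_i)\ge\Phi(-(1-v_i)/\sigma)$. Since $(1-v_i)/\sigma$ is large,
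$$\Pr\big(q_i(\xi_i-v_i)\le0\big)\ge\exp\big(-(1+\epsilon)(1-v_i)^2/(2\sigma^2)\big). \tag{15}$$

**The Remaining Coordinates.** Let $\mathcal I=\{i:v_i\ge1/2\}$. For $i\in\mathcal I$, put $\omega_i=(\varphi^{-1}(v_i)-\mu)/\sigma$. Then $|\omega_i|\le(1+\epsilon)|v_i-1|/\sigma$.

Under the shifted law $\Pr_\omega$, in which $\zeta_{\mathcal I}\sim\mathcal N(\omega,I)$, the variables $\xi_i-v_i$ are independent and centered. Each has covariance at least $\sigma/2$ with $\zeta_i$, by Gaussian integration by parts, and hence variance at least $\sigma^2/4$. Each is $\sigma$-Lipschitz in $\zeta_i$, so comparison with an independent copy bounds its fourth moment by $12\sigma^4$.

Consequently, $Z=\sum_{i\in\mathcal I}q_i(\xi_i-v_i)$ satisfies $\mathbb E_\omega Z^4\le192(\mathbb E_\omega Z^2)^2$. By Hölder's inequality and $\mathbb E_\omega Z=0$,
$$(\mathbb E_\omega Z^2)^3\le(\mathbb E_\omega|Z|)^2\,\mathbb E_\omega Z^4,\qquad(\mathbb E_\omega|Z|)^2\le4\,\mathbb E_\omega Z^2\;{\Pr}_\omega(Z\le0).$$
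Thus $\Pr_\omega(Z\le0)\ge1/768$, which also holds if $Z\equiv0$.

The likelihood ratio $d\Pr_\omega/d\Pr$ has $L^{1+\epsilon}$ norm $e^{\epsilon\|\omega\|^2/2}$. Another application of Hölder's inequality gives
$$\Pr(Z\le0)\ge c_\eta\,e^{-(1+\epsilon)\|\omega\|^2/2},\qquad c_\eta=768^{-1-1/\epsilon}. \tag{16}$$

**Putting Together.** The events in (15) and (16) are independent, and $(1+\epsilon)^3(1+2\epsilon)^2\le1+\eta/2$. Therefore
$$\Pr(\langle q,\xi-v\rangle\le0)\ge c_\eta e^{-(1+\eta/2)a}=:2p.$$
Since $m\ge C_\eta a$, the right side of (14) is at most $p$ when $C_\eta$ is large.

Condition $\xi$ on $\|\xi-\mathbf 1\|^2\le\tau m$. Every closed halfspace that meets $\mathcal B$ then has probability at least $p$. The net theorem gives $O((m/p)\log(1/p))\le C_\eta me^{(1+\eta)a}$ points that meet all these halfspaces. By the separation theorem, their convex hull contains $\mathcal B$. ∎

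## F Proof of Lemma 3

The volume estimate follows the method of Gluskin (1989); see also Ball & Pajor (1990). We use two classical results.

- The standard Gaussian measure of an intersection of centered slabs is at least the product of their measures (Šidák, 1967).
- Every convex body contains a simplex at least as large as the largest simplex in a ball of the same volume (Macbeath, 1951).

Let $c=1-4\theta$ and $\lambda=\sqrt{cK}/s$. By (2), $\lambda\mathcal P$ is an intersection of at most $|\mathcal U|$ centered slabs in $\mathbf 1^\perp$, each of half-width at least $\sqrt{c/\theta}$. The complement of each slab has Gaussian measure at most
$$p=e^{-c/(2\theta)}=e^{2-1/(2\theta)}\le1/e.$$
By Šidák's inequality, $\lambda\mathcal P$ has Gaussian measure at least
$$(1-p)^{|\mathcal U|}>e^{-2p|\mathcal U|}\ge e^{-2K\theta^2}.$$

By the lower-tail Chernoff bound for a $\chi^2$ variable, the centered ball of radius $\sqrt{cd}$ has Gaussian measure at most
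$$e^{-d(1-c)^2/4}=e^{-4d\theta^2}\le e^{-2K\theta^2}.$$
A centered ball maximizes Gaussian measure among sets of a given volume. So $\lambda\mathcal P$ has strictly larger volume than this ball. Equivalently, $\mathcal P$ has strictly larger volume than the ball of radius $s\sqrt{d/K}$.

The latter ball contains the simplex with vertices $s(e_k-\mathbf 1/K)$, whose volume is $s^d\operatorname{vol}(\Delta)$. By Macbeath's theorem, $\mathcal P$ contains a strictly larger simplex. The absolute determinant in the statement is the ratio of that simplex's volume to $\operatorname{vol}(\Delta)$, so it exceeds $s^d$. ∎
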